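# ESTIMATION OF COEFFICIENT MATRICES FOR INFINITE DIMENSIONAL VECTOR LINEAR PROCESS WITHOUT INVERTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-dimensional linear process with summable coefficient matrices is observed at $n\le p$ time points. We show that, if the innovations are uniformly non-Gaussian, all entries of all coefficient matrices can be estimated simultaneously at the optimal rate $\sqrt{n^{-1}\log p}$ by linear programming. The process may be non-invertible and of infinite order, its spectral density may be singular, and the coordinates of the innovations may be dependent. Under further spatial conditions, the minimax rate in operator norm equals that for a bandable covariance matrix from an i.i.d. sample. With Gaussian innovations, even an invertible moving average of order one with a single nonzero subdiagonal cannot be estimated from $p-2$ observations. We also show that no fixed order of cumulants suffices for all summable processes.

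**Key words and phrases.** High-dimensional data, linear process, coefficient matrix, impulse response, non-invertibility, cumulant, banding, linear programming, minimax rate.

**AMS Subject Classifications.** Primary 62M10, 62H12; Secondary 62C20.

## 1 Introduction

The coefficient matrices of a vector linear process describe how a shock to one variable reaches the others over time. They are the impulse responses of econometrics and the channel of signal processing.

[Bhattacharjee and Bose, 2014] studied this model when the dimension $p$ is much larger than the sample size $n$. They estimated its autocovariance matrices by banding, and from these the parameter matrices of the infinite dimensional vector autoregressive (IVAR) process. This leaves the question whether the coefficient matrices of the general model can be estimated when $n$ is only a large multiple of $\log p$.

Two lines of work bear on this question. The first allows growing dimension but assumes invertibility, so that the innovations can be approximated by the residuals of a long autoregression (see [Wilms et al., 2023]). The second drops invertibility and uses non-Gaussianity, but keeps the dimension fixed. It includes [Lii and Rosenblatt, 1982], the finite order methods of [Giannakis et al., 1989] and [Tong, 1996], and the identification results of [Chan et al., 2006] and [Gouriéroux et al., 2020]. Closest to our setting is [Velasco, 2023], who treats ARMA models of fixed dimension with no roots on the unit circle. His identification theorem permits dependent innovation coordinates under a rank condition on third cumulants due to [Chen et al., 2017]. More recently, [Tang et al., 2026] estimated large bandable cumulant tensors and applied them to scalar moving averages.

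We answer the question affirmatively for non-Gaussian processes, with no condition on the roots or the spectral density. The formal inverse of the filter may diverge, but any fixed number of its terms is bounded independently of $p$. If the contribution of old innovations is removed, these terms satisfy linear equations in the cumulants, and we prove that the equations are stable uniformly in $p$. Repeating one argument of the cumulant many times makes the contribution of old innovations small enough to be removed by a contraction.

Fitting an inverse filter goes back to [Durbin, 1959], and with cumulants to [Chiang and Nikias, 1990]. Linear programs for large Yule–Walker systems were used by [Han et al., 2015]. We also use medians of block means (see [Lugosi and Mendelson, 2019]) and the coupling of innovations of [Wu, 2005].

Sections 2 and 3 describe the model and the parameter classes. Section 4 contains the estimator and the theorems. Section 5 constructs the two examples behind the negative results. Proofs are collected in Section 6.

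## 2 Infinite dimensional vector linear process and its cumulants

We observe $X_1,\dots,X_n$ from

$$X_t=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad \psi_0=I. \tag{2.1}$$

The $\varepsilon_t$ are i.i.d. in $\mathbb R^p$ with mean zero, covariance matrix $\Sigma$ and unknown law. The normalization $\psi_0=I$ amounts to absorbing a nonsingular leading coefficient into $\varepsilon_t$. All quantities may depend on $n$. Coefficients with a negative index are zero.

**Example 2.1.** In the *moving average of order $q$*, $\psi_j=0$ for $j>q$. The polynomial $\det\sum_j\psi_jz^j$ may have roots inside, on and outside the unit circle.

**Example 2.2.** The *infinite dimensional ARMA process*

$$X_t=\sum_{i=1}^{q_1}A_iX_{t-i}+\varepsilon_t+\sum_{i=1}^{q_2}M_i\varepsilon_{t-i}$$

has the form (2.1) whenever its autoregressive part is causal.

A $d$-tensor $W$ is an array with $d$ indices, each running from $1$ to $p$. We write $(M_1\otimes\cdots\otimes M_d)W$ for the result of applying $M_a$ to the $a$-th index, for every $a$. We write $M^{(a)}W$ when $M$ acts on the $a$-th index only.

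Let $K_d$ be the cumulant tensor of $\varepsilon_0$ of order $d$. It is symmetric. For $d\ge3$, multilinearity and independence give

$$G_d(a,b):=\operatorname{cum}(X_a,X_b,\underbrace{X_0,\dots,X_0}_{d-2})=\sum_{s=0}^\infty\big(\psi_{a+s}\otimes\psi_{b+s}\otimes\psi_s^{\otimes(d-2)}\big)K_d. \tag{2.2}$$

These tensors take the place of the autocovariance matrices.

## 3 Classes: coefficients and innovations

For a matrix $M$ of order $p$, let $\|M\|_2$ be the operator norm, and put

$$\|M\|_\infty=\max_{i,l}|m_{il}|,\qquad \|M\|_{\rm row}=\max_i\sum_l|m_{il}|,$$

$$\|M\|_\circ=\sum_{h=0}^{p-1}\max_i|m_{i,i+h}|,\qquad T(M,t)=\max_l\sum_{i:|i-l|>t}|m_{il}|,$$

where $i+h$ is read modulo $p$. The norm $\|\cdot\|_\circ$ is submultiplicative, is unchanged by transposition, and dominates $\|\cdot\|_{\rm row}$ and $\|\cdot\|_2$.

**(i) Time lag criterion.** An *envelope* is a nonincreasing sequence $r=(r_j)_{j\ge0}$ of nonnegative numbers with $r_0\ge1$ and $R=\sum_jr_j<\infty$. Define

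$$\mathfrak I(r)=\big\{\{\psi_j\}:\ \psi_0=I,\ \|\psi_j\|_{\rm row}\le r_j\ \text{for all } j\big\}.$$

No smallness is required. This class covers Example 2.1 with bounded row sums. It covers Example 2.2 if the $M_i$ have bounded row sums and $\sum_i\|A_i\|_{\rm row}$ is at most a constant less than one.

**(ii) Non-Gaussianity criterion.** As in [Bhattacharjee and Bose, 2014], only the marginal tails are restricted:

$$\max_iE\exp(|\varepsilon_{0,i}|/\tau)\le2. \tag{3.1}$$

For $3\le d_0\le d_1$ and $\gamma>0$, let $\mathcal N(d_0,d_1,\gamma)$ be the class of laws such that

$$\max_{d_0\le d\le d_1}\ \max_{i_2,\dots,i_d}\big|\operatorname{cum}(u'\varepsilon_0,\varepsilon_{0,i_2},\dots,\varepsilon_{0,i_d})\big|\ge\gamma\max_i|u_i|\quad\text{for all }u\in\mathbb R^p. \tag{3.2}$$

A family of laws, of possibly different dimensions, is *uniformly non-Gaussian* if for every $d_0$ it lies in some $\mathcal N(d_0,d_1,\gamma)$. Adding an independent Gaussian vector to $\varepsilon_0$ does not affect (3.2). Lemma 6.5 verifies the following two examples.

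**Example 3.1.** Say that $\varepsilon_0$ has a *Gaussian factor* if, for some $u\ne0$, the variable $u'\varepsilon_0$ is Gaussian (possibly zero) and independent of the collection $\{\lambda'\varepsilon_0:\lambda'\Sigma u=0\}$. A single law satisfying (3.1) is uniformly non-Gaussian if and only if it has no Gaussian factor. Vectors made of any number of independent blocks with such a law satisfy (3.2) with the same constants.

**Example 3.2.** Let $\mathcal Q$ be a weakly compact set of non-Gaussian laws on $\mathbb R$ with mean zero, variance one and a uniformly bounded exponential moment. Let $\varepsilon_0=\Lambda\zeta$, where $\zeta$ has covariance matrix $S$, marginal laws in $\mathcal Q$, and

$$E(\zeta_i\mid\zeta_l)=S_{il}\zeta_l\quad\text{for all }i,l. \tag{3.3}$$

If $\Lambda^{-1}$ and $S^{-1}$ have bounded absolute row and column sums, these laws are uniformly non-Gaussian. Condition (3.3) holds for independent coordinates, also after multiplication by a common independent random scale. It holds for Gaussian scale mixtures, and for two-valued coordinates with any dependence.

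**(iii) Spatial lag criterion.** This is needed only for the operator norm. Let

$$\mathcal L(C_0,\alpha)=\big\{M:\ \max(T(M,t),T(M',t))\le C_0t^{-\alpha}\text{ for all }t>0\big\},$$

$$\mathcal G(r,C_0,\alpha)=\big\{\{\psi_j\}:\ \psi_0=I,\ \|\psi_j\|_\circ\le r_j,\ \psi_j\in\mathcal L(C_0,\alpha)\text{ for all }j\big\}.$$

For instance, it suffices that the $(i,l)$ entry of $\psi_j$, $j\geq1$, is at most $c\,r_j(1+|i-l|)^{-\alpha-1}$ in absolute value, for a suitable $c>0$.

## 4 Main results

Given an envelope $r$, fix $m\ge1$ with $r_{m+1}\le1/(2r_0)$ and put

$$\beta=(1+r_0)^{2m},\qquad C_\star=4r_0(2m+1)\beta^2,\qquad \theta_d=(d+1)r_0^{d+2}\sum_{s>m,\ r_s>0}r_s^{d-3}.$$

For $d\ge4$ we have $\theta_d\le(d+1)2^{4-d}r_0^6R$. So we may fix $d_0=d_0(r)\ge3$ such that

$$C_\star\theta_d\le1/2\quad\text{for all }d\ge d_0. \tag{4.1}$$

Let $J=\lceil\sqrt n\rceil$. In the description of the estimator, $d$ ranges over $d_0\le d\le d_1$, $|W|$ is the largest absolute entry of a tensor, and $\|\cdot\|_*=\|\cdot\|_{\rm row}$.

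The input consists of estimates $\hat G_d(a,b)$ for $|a|\le m$ and $-m\le b\le J$. They are obtained by putting medians of block means into the formula for cumulants in terms of moments (Lemma 6.4). For matrices $P=(P_0,\dots,P_{2m})$ and tensors $H(a,b)$, write

$$(P*H)(a,b)=\sum_{l=0}^{2m}P_l^{(1)}H(a-l,b).$$

Start with $\phi_0=I$, $\phi_j=0$ for $j\ne0$, and $\hat K_d=0$. Repeat the following round $\lceil\log_2n\rceil$ times.

1. For $|a|\le m$ and $-m\le b\le J$, set
$$\hat H_d(a,b)=\hat G_d(a,b)-\sum_{s>m}\big(\phi_{a+s}\otimes\phi_{b+s}\otimes\phi_s^{\otimes(d-2)}\big)\hat K_d.$$
For $a<-m$, set $\hat H_d(a,b)=0$.

2. Subject to $P_0=I$ and $\sum_l\|P_l\|_*\le\beta$, choose $P$ to minimize
$$\max_d\ \max_{1\le a\le m,\ -m\le b\le0}r_0^d\,\big|(P*\hat H_d)(a,b)\big|.$$

3. Set $\hat C_{d,j}=(P*\hat H_d)(0,j)$ for $0\le j\le J$. Replace $\hat K_d$ by $\hat C_{d,0}$.

4. For $1\le j\le J$, replace $\phi_j$ by a minimizer of $\max_d|\phi^{(2)}\hat K_d-\hat C_{d,j}|$ over $\|\phi\|_*\le r_j$.

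The estimator $\hat\psi_j$ is the final $\phi_j$. It requires $O(\sqrt n\log n)$ linear programs, each with $O(p^2)$ variables and $O(p^{d_1})$ constraints.

**Theorem 4.1.** *Suppose $\{\psi_j\}\in\mathfrak I(r)$, (3.1) holds, and the innovation law is in $\mathcal N(d_0(r),d_1,\gamma)$. There is a constant $C$, depending only on $r,\tau,d_1,\gamma$, such that for all $p\geq1$ and $n\ge2$, with probability at least $1-(pn)^{-1}$,*

$$\sup_{j\ge1}\|\hat\psi_j-\psi_j\|_\infty\le C\sqrt{n^{-1}\log(pn)}.$$

*In particular, this rate holds for every envelope and every uniformly non-Gaussian family satisfying (3.1).*

**Remark 4.1.** Let $B_k(M)$ keep the entries of $M$ with $|i-l|\le k$. Suppose also that $p\ge n$, $\log p=o(n)$ and every $\psi_j$ is in $\mathcal L(C_0,\alpha)$. Bounding row and column sums gives, for $k_n=(n^{-1}\log p)^{-1/(2\alpha+2)}$,

$$\sup_j\|B_{k_n}(\hat\psi_j)-\psi_j\|_2\le(2k_n+1)\sup_j\|\hat\psi_j-\psi_j\|_\infty+C_0k_n^{-\alpha}=O_p(k_n^{-\alpha}).$$

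Thus the rate that [Bhattacharjee and Bose, 2014] give for autocovariance matrices is attained for the coefficient matrices themselves.

**Remark 4.2.** In Example 2.1 we may take $m=q$ and $d_0=3$, and one round suffices. Condition (3.1) can then be replaced by bounded moments of order $2d_1$ (see the proof of Lemma 6.3). If (3.2) holds with third cumulants, six moments are enough.

Running the same rounds with other norms gives the exact rate in operator norm. Put

$$\rho_n=n^{-\alpha/(2\alpha+1)}+\sqrt{n^{-1}\log p}.$$

**Theorem 4.2.** *Let $p\ge n$ and $\{\psi_j\}\in\mathcal G(r,C_0,\alpha)$, where $\sum_jj^{2/\alpha}r_j<\infty$. Suppose $\varepsilon_t=\Lambda\zeta_t$, where $\zeta_t$ has independent coordinates with unknown laws in $\mathcal Q$, and the unknown matrix $\Lambda$ satisfies $\|\Lambda\|_\circ,\|\Lambda^{-1}\|_\circ\le C_0$. There are estimators $\check\psi_j$ and a constant $C$, depending only on $r,C_0,\alpha,\mathcal Q$, such that with probability at least $1-2(pn)^{-1}$,*

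$$\sup_{j\ge1}\|\check\psi_j-\psi_j\|_2\le C\rho_n.$$

**Theorem 4.3.** *Let $r_1>0$ and $p\ge n$, and let the innovations have i.i.d. standardized logistic coordinates. There is $c>0$ such that, for all large $n$,*

$$\inf_{\hat\psi}\sup P\Big(\|\hat\psi-\psi_1\|_\infty\ge c\min\big(1,\sqrt{n^{-1}\log p}\big)\Big)\ge\frac12,$$

$$\inf_{\hat\psi}\sup P\big(\|\hat\psi-\psi_1\|_2\ge c\min(1,\rho_n)\big)\ge\frac12.$$

*The suprema are over moving averages of order one in $\mathcal G(r,C_0,\alpha)\subset\mathfrak I(r)$.*

**Remark 4.3.** The rate $\rho_n$ is the minimax rate of [Cai et al., 2010] for a bandable covariance matrix from an i.i.d. sample. Unlike the estimator of Theorem 4.1, that of Theorem 4.2 uses a net of exponential size. In both theorems our constants grow rapidly with $m$.

The next result shows that non-Gaussianity cannot be replaced by the classical invertibility condition, although that condition identifies the model for every fixed $p$.

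**Theorem 4.4.** *For each $p\ge3$ there are two Gaussian processes $X_t=\varepsilon_t+\psi_1\varepsilon_{t-1}$ with the following properties. In both, $\Sigma$ is diagonal with entries in $[1,4]$, and $\psi_1$ is supported on the first subdiagonal with entries in $[0,2]$, so that $\det(I+\psi_1z)\equiv1$. If $n\le p-2$, every estimator satisfies*

$$P\big(\|\hat\psi-\psi_1\|_\infty\ge3/8\big)\ge1/3$$

*under at least one of them.*

Finally, consider the order of the cumulants. For two processes $X$ and $\tilde X$, let $\delta_d$ be the supremum of the absolute differences between corresponding joint cumulants of their coordinates, over all times and all orders up to $d$.

**Theorem 4.5.** *(i) Let both processes have coefficients in $\mathfrak I(r)$ and innovations with finite moments of order $d_1$. If the innovation law of $X$ is in $\mathcal N(d_0(r),d_1,\gamma)$, then*

$$\sup_j\|\psi_j-\tilde\psi_j\|_\infty\le2C_\star r_0^{d_1}\gamma^{-1}\delta_{d_1}.$$

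*(ii) For every $d\ge2$ and $\nu>0$ there is $C$ such that, for infinitely many $p$, two processes with envelope $r_j=C2^{-j}$ satisfy*

$$\delta_d\le Cp^{-\nu}\quad\text{and}\quad\|\psi_1-\tilde\psi_1\|_\infty=1.$$

*Their innovations have independent centred Poisson coordinates with intensities in $[1,3]$.*

The innovations in (ii) satisfy (3.2) at every single order, with $\gamma=1$. Hence the order in (i) has to depend on the envelope. By contrast, third cumulants suffice for such innovations in the fixed dimensional setting of [Velasco, 2023].

## 5 Examples

**Example 5.1. Two Gaussian moving averages.** In the first model, $\Sigma=I$ and $(\psi_1)_{i,i-1}=2$. For the second, put $h_i=1+4^{i-p+1}$ and

$$\tilde\Sigma_{ii}=\sigma_i^2=h_i/h_{i-1},\qquad(\tilde\psi_1)_{i,i-1}=2/\sigma_{i-1}^2.$$

All other entries are zero. We have $1\le\sigma_i^2\le4$ and $(\tilde\psi_1)_{p,p-1}=5/4$.

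The two autocovariance matrices of order one are equal. Since $h_i+4h_{i-2}=5h_{i-1}$, those of order zero are $\operatorname{diag}(1,5,\dots,5)$ and $\operatorname{diag}(\sigma_1^2,5,\dots,5)$. Thus the coefficients differ by at least $3/4$, while the entire autocovariance sequences differ in one entry only, by

$$\sigma_1^2-1\le3\cdot4^{1-p}. \tag{5.1}$$

**Example 5.2. Two Poisson processes on a tree.** Fix $d$ and $\nu$, and put $Q=(d+1)^2$. Let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. For $z\ge1$, consider the $Q$ points and weights

$$(x,y)=\Big(zi,\frac{l}{2dQ}\Big),\qquad\omega(x,y)=\big(L_i(1/z)-L_i(0)\big)L_l(2dQ),\qquad0\le i,l\le d.$$

By interpolation, every polynomial $g$ of degree at most $d$ satisfies

$$\sum\omega(x,y)g(x,y)=g(1,1)-g(0,1). \tag{5.2}$$

Choose $z$ so large that $\sum|\omega|\le Q^{-\nu}$.

Take the $Q$-ary tree of depth $h\geq1$ with root $o$, and label the children of each node by these points. Give $o$ a parent $*$. The $p\le3Q^h$ nodes index the coordinates, with unit vectors $e_v$. Put $\mu_o=1$. For the child $u$ of a tree node $v$ with label $(x,y)$, define

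$$\mu_u=-\omega(x,y)\mu_v,\qquad a_u=e_u+b_u,\qquad b_u=\begin{cases}xe_*+ye_o,&v=o,\\ xe_v+yb_v,&v\ne o.\end{cases}$$

Let $a_*=e_*$. In the first model put $a_o=e_o+e_*$, and in the second put $a_o=e_o$.

In each model, the $(w,v)$ entry of $\psi_j$ is $a_v(w)$ if $w$ is the $j$-th ancestor of $v$, and is zero otherwise. The innovation coordinates are independent centred Poisson variables. Their intensity is $1$ at $o$ and $*$. At any other node $v$ it is $2+\mu_v$ in the first model and $2$ in the second.

## 6 Proofs

Constants $c,C>0$ depend only on the class parameters and may change from line to line.

Let $\|\cdot\|_*$ be a submultiplicative matrix norm with $\|I\|_*=1$. Call a tensor norm $|\cdot|$ *compatible* with it if $|\cdot|$ is invariant under reordering the indices and

$$|M^{(a)}W|\le\|M\|_*|W|.$$

The largest absolute entry is compatible with $\|\cdot\|_{\rm row}$. The first two lemmas hold for any compatible pair, provided $\|\psi_j\|_*\le r_j$.

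Let $H_d(a,b)$ be the part of the sum (2.2) with $s\le m$. It vanishes for $a<-m$. Define

$$\pi_0=I,\qquad\pi_j=-\sum_{l<j}\pi_l\psi_{j-l},\quad1\le j\le2m.$$

Each partial sum of the $\|\pi_l\|_*$ is at most $1+r_0$ times the preceding one. Hence $\sum_l\|\pi_l\|_*\le\beta$.

**Lemma 6.1.** *For $P=(I,P_1,\dots,P_{2m})$, put $D_j=\sum_lP_l\psi_{j-l}$. Then*

$$(P*H_d)(a,b)=\sum_{s=0}^m\big(D_{a+s}\otimes\psi_{b+s}\otimes\psi_s^{\otimes(d-2)}\big)K_d, \tag{6.1}$$

$$D_a^{(1)}K_d=\sum_{l=0}^m\pi_l^{(2)}(P*H_d)(a,-l). \tag{6.2}$$

*Moreover, $(\pi*H_d)(a,b)=0$ for $1\le a\le m$ and all $b$.*

*Proof.* Equation (6.1) follows by substituting the definition of $H_d$. For $0\le s\le m$, the sum $\sum_{l=0}^m\pi_l\psi_{s-l}$ is $I$ if $s=0$ and zero otherwise. So only $s=0$ survives when (6.1) is inserted into the right side of (6.2). Finally, $P=\pi$ gives $D_1=\dots=D_{2m}=0$. $\square$

Measure the error of a state $(\phi,\hat K)$ of the algorithm by

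$$\Delta=\max_d\max\Big\{|\hat K_d-K_d|,\ \sup_j|(\phi_j-\psi_j)^{(1)}K_d|\Big\}.$$

Since $K_d$ is symmetric, the superscript $(1)$ can be replaced by any other position. With this measure of error, the contraction factor below does not involve $\gamma$ or the size of the cumulants. This is what allows $d_0$ to be chosen before $d_1$ and $\gamma$.

**Lemma 6.2.** *Suppose all inputs satisfy $|\hat G_d(a,b)-G_d(a,b)|\le\delta$, and let $\kappa=\max_d|K_d|$. Whatever minimizers are chosen, one round takes a state with error $\Delta$ to a state with error*

$$\Delta^+\le\Delta/2+C_\star r_0^{d_1}\delta+\kappa r_{J+1}.$$

*Proof.* Compare the $s$-th term subtracted in step 1 with the $s$-th term of (2.2). Both vanish if $r_s=0$. Otherwise, first replace $\hat K_d$ by $K_d$, and then replace the $d$ matrices one at a time. Matrices acting on different indices commute, and $r_s\le1\le r_0$. So each of these $d+1$ replacements costs at most $r_0^2r_s^{d-3}\Delta$. By (4.1),

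$$h:=\max_{d,a,b}r_0^d|\hat H_d(a,b)-H_d(a,b)|\le r_0^{d_1}\delta+\Delta/(2C_\star). \tag{6.3}$$

The sequence $\pi$ is feasible in step 2. By Lemma 6.1 its objective value is at most $\beta h$. Therefore the minimizer $P$ satisfies

$$r_0^d|(P*H_d)(a,b)|\le2\beta h,\qquad1\le a\le m,\quad-m\le b\le0.$$

By (6.2), $r_0^d|D_a^{(1)}K_d|\le2\beta^2h$ for $1\le a\le m$.

Now use (6.1) with $(a,b)=(0,j)$. The term $s=0$ is $\psi_j^{(2)}K_d$. Each of the other $m$ terms has norm at most $r_0^{d-1}|D_s^{(1)}K_d|\le2\beta^2h$. Replacing $H_d$ by $\hat H_d$ costs at most $\beta h$. Hence

$$|\hat C_{d,j}-\psi_j^{(2)}K_d|\le e:=(2m+1)\beta^2h,\qquad0\le j\le J.$$

In particular, the new $\hat K_d$ is within $e$ of $K_d$.

In step 4, $\psi_j$ is feasible and has objective value at most $(r_0+1)e$. So the new $\phi_j$ satisfies

$$\begin{aligned}|(\phi_j-\psi_j)^{(2)}K_d|&\le|\phi_j^{(2)}(K_d-\hat K_d)|+|\phi_j^{(2)}\hat K_d-\hat C_{d,j}|+|\hat C_{d,j}-\psi_j^{(2)}K_d|\\&\le2(r_0+1)e\le C_\star h.\end{aligned}$$

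For $j>J$ the left side is at most $\kappa r_{J+1}$. Now apply (6.3). $\square$

The initial error is at most $r_0\kappa$, and $r_{J+1}\le R/\sqrt n$. Iterating the lemma, the final error satisfies

$$\Delta\le C(\delta+\kappa n^{-1/2}). \tag{6.4}$$

The next two lemmas provide the inputs.

**Lemma 6.3.** *Assume $\{\psi_j\}\in\mathfrak I(r)$ and (3.1), and let $k\ge1$. Let $Z_t$ be a vector of at most $d_1k$ variables $X_{t+h,i}$, involving at most $d_1$ distinct lags $h$. Let $F$ be a polynomial of degree at most $d_1$ whose absolute coefficients sum to at most $C_1k$. Suppose*

$$\operatorname{Var}\sum_{t=1}^LF(Z_t)\le C_1L,\qquad k^3\sum_{j\ge L}r_j\le C_1.$$

*Consider the means of $F(Z_t)$ over $N$ consecutive blocks of length $L$. With probability at least $1-e^{-cN}$, all but $N/10$ of them are within $CL^{-1/2}$ of $EF(Z_0)$. Here $c,C$ may depend on $C_1$.*

*Proof.* Let $Z^{[b]}$ be the array $(Z_t)_{(b-1)L<t\le bL}$. Let $\mathcal A$ be the set of arrays $y$ with

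$$\Big|\frac1L\sum_tF(y_t)-EF(Z_0)\Big|\le C_2L^{-1/2},\qquad\frac1L\sum_t(2+\|y_t\|_\infty)^{2d_1}\le C_2k.$$

By the inequalities of Chebyshev and Markov, $P(Z^{[b]}\in\mathcal A)\ge0.99$ for large $C_2$. If $x$ is within Euclidean distance $k^{-2}$ of $y\in\mathcal A$, then Cauchy–Schwarz gives

$$\frac1L\sum_t|F(x_t)-F(y_t)|\le\frac{Ck}L\sum_t(2+\|y_t\|_\infty)^{d_1}\|x_t-y_t\|_2\le CL^{-1/2}.$$

Put $Y_b=\min\{1,k^2\operatorname{dist}(Z^{[b]},\mathcal A)\}$. Then $EY_b\le0.01$, and block $b$ has the required accuracy whenever $Y_b<1$. It remains to bound the upper tail of $\sum_bY_b$.

Group the innovations as $\xi_a=(\varepsilon_s)_{(a-1)L<s\le aL}$, $a\in\mathbb Z$. At lag $h$, the group $\xi_a$ enters $Z^{[b]}$ through the $\psi_j$ with $|j-j_h|<L$, where $j_h=(b-a)L+h$. Call $(a,b)$ *near* if $-L<j_h<3L$ for some $h$. This happens for at most $4d_1$ values of $b-a$. For a near pair put $w_{ab}=1$. For any other pair, let $w_{ab}$ be $k^2$ times the Euclidean norm of the contribution of $\xi_a$ to $Z^{[b]}$.

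Write $\|V\|_{\rm se}=\sup_{q\ge2}q^{-1}\|V\|_{L^q}$. For a pair that is not near, an entry of this contribution at lag $h$ vanishes unless $j_h\ge3L$. In that case it is a sum of $L$ independent centred variables, each with $\|\cdot\|_{\rm se}\le Cr_{j_h-L}$. By Bernstein's inequality, the entry has $\|\cdot\|_{\rm se}\le C\sqrt L\,r_{j_h-L}$. There are at most $d_1kL$ entries, so Minkowski's inequality yields

$$\|w_{ab}\|_{\rm se}\le Ck^{5/2}L\sum_{h:\,j_h\ge3L}r_{j_h-L}.$$

As $r$ is nonincreasing, these bounds sum over $b-a$ to at most $Ck^{5/2}\sum_{j\ge L}r_j\le C$. Thus $w_a=\sum_{b=1}^Nw_{ab}$, which is a function of $\xi_a$, satisfies

$$\sup_a\|w_a\|_{\rm se}\le C,\qquad\sum_a\|w_a\|_{\rm se}\le CN.$$

Replacing $\xi_a$ by a copy $\xi_a'$ changes $\sum_bY_b$ by at most $w_a(\xi_a)+w_a(\xi_a')$. So the $a$-th Doob martingale difference of $\sum_bY_b$ is bounded in absolute value by $w_a+Ew_a$. Using $e^x\le1+x+x^2e^{|x|}$, its conditional moment generating function is at most $\exp(C\lambda^2\|w_a\|_{\rm se}^2)$ for $0\le\lambda\le c$. The remote past is trivial, so the differences sum to $\sum_b(Y_b-EY_b)$. Hence

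$$P\Big(\sum_bY_b\ge N/10\Big)\le\exp(-0.09\lambda N+C\lambda^2N),$$

and a small fixed $\lambda$ finishes the proof.

Moments of order above $2d_1$ were used only for pairs that are not near. These contribute nothing for a moving average of order less than $2L$. $\square$

For the operator norm we need a second compatible pair. Let $k\le p$ and read indices modulo $p$. A *slice* of a $d$-tensor $W$ is a $k\times k$ matrix

$$\big(W(i_1+x,\ i_2+y,\dots,i_d+y)\big)_{0\le x,y<k},$$

or the analogous matrix with $x$ in another position. There are at most $dp^d$ slices. Let $|W|_k$ be the largest of their operator norms.

A cyclic shift of one index permutes the slices. A diagonal matrix acting on one index multiplies each slice, on one side, by a diagonal matrix. Splitting a matrix into its cyclic diagonals therefore shows that $|\cdot|_k$ is compatible with $\|\cdot\|_\circ$.

**Lemma 6.4.** *Let $\ell=\log(pn)$. The following bounds hold simultaneously for all inputs of the algorithm.*

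*(i) Assume $\{\psi_j\}\in\mathfrak I(r)$, (3.1) and $\ell\le cn$. There are estimates $\hat G_d(a,b)$ with entrywise error at most $C\sqrt{\ell/n}$, with probability at least $1-(pn)^{-1}$.*

*(ii) Assume the conditions of Theorem 4.2 and $\rho_n\le c$, and let $k=\lceil\rho_n^{-1/\alpha}\rceil$. There are estimates with $|\hat G_d(a,b)-G_d(a,b)|_k\le C\rho_n$, with probability at least $1-2(pn)^{-1}$.*

*Proof.* For small $c$, there are at least $n/2$ consecutive times $t$ at which all the required $X_{t+h}$ are observed. From these take $N$ blocks of length $L=\lfloor n/(2N)\rfloor$. Put $r_j=0$ for $j<0$.

(i) Let $F_t$ be a product of at most $d_1$ variables $X_{t+h,i}$. By Hölder's inequality, replacing $\varepsilon_s$ by an independent copy changes $F_t$ by at most $C\sum_hr_{t+h-s}$ in $L^2$. The Efron–Stein inequality gives

$$\operatorname{Var}\sum_{t=1}^LF_t\le C\sum_s\Big(\sum_{t=1}^L\sum_hr_{t+h-s}\Big)^2\le CL. \tag{6.5}$$

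By Lemma 6.3 with $k=1$, the median of the block means is within $CL^{-1/2}$ of $EF_t$, except with probability $e^{-cN}$. At most $d_1(pn)^{d_1}$ moments are needed. Take $N=\lceil C\ell\rceil$ and use a union bound. Each cumulant is a fixed polynomial in these bounded moments, so (i) follows.

(ii) Take $N=\lceil C(k+\ell)\rceil$. Since $k\le\lceil n^{1/(2\alpha+1)}\rceil$, we have $L\ge c\rho_n^{-2}\ge ck^{2\alpha}$. Hence

$$k^3\sum_{j\ge L}r_j\le C\sum_jj^{2/\alpha}r_j\le C.$$

A slice of $G_d(a,b)$ has entries

$$\operatorname{cum}(X_{h_1,i_1+x},X_{h_2,i_2+y},\dots,X_{h_d,i_d+y}).$$

For nonempty $A\subset\{2,\dots,d\}$, put $Y_{A,t}(y)=\prod_{l\in A}X_{t+h_l,i_l+y}$. In the moment formula for the cumulant, group the partitions according to the block containing the first variable. That variable has mean zero, so the slice equals

$$\sum_AM_A\operatorname{diag}(c_A),\qquad M_A(x,y)=\operatorname{Cov}\big(X_{h_1,i_1+x},Y_{A,0}(y)\big). \tag{6.6}$$

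Each $c_A(y)$ is a fixed polynomial in moments. It is bounded, and the moments from (i) estimate it within $C\sqrt{\ell/n}$.

For unit vectors $u,v\in\mathbb R^k$, put

$$U_t=\sum_xu_xX_{t+h_1,i_1+x},\qquad V_t=\sum_yv_y\big(Y_{A,t}(y)-EY_{A,t}(y)\big).$$

Then $u'M_Av=EU_tV_t$. Replacing the single variable $\zeta_{s,i}$ by a copy changes $V_t$, in $L^4$, by at most

$$g_{t-s}(i)=C\sum_{l\in A}\sum_y|v_y|\,\big|(\psi_{t+h_l-s}\Lambda)_{i_l+y,\,i}\big|.$$

The norm $\|\cdot\|_\circ$ bounds the operator norm of the matrix of absolute values. Therefore

$$\Big(\sum_ig_{t-s}(i)^2\Big)^{1/2}\le C\sum_lr_{t+h_l-s}.$$

Burkholder's inequality gives $\|V_t\|_{L^4}^2\le C\sum_{s,i}g_{t-s}(i)^2\le C$. The same bounds hold for $U_t$, with a corresponding sequence $\tilde g$. In particular $\|M_A\|_2\le C$, and the replacement changes $U_tV_t$ by at most $C(g_{t-s}(i)+\tilde g_{t-s}(i))$ in $L^2$. Efron–Stein, followed by Minkowski's inequality in the index $i$, now gives (6.5) for each of $U_t$, $V_t$ and $U_tV_t$.

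Lemma 6.3 applies to these three polynomials. The sample covariance of $U_t$ and $V_t$ within a block can be computed without knowing the centring constants. Except with probability $3e^{-cN}$, the median of these sample covariances is within $CL^{-1/2}$ of $u'M_Av$.

Take a union bound over all inputs, slices and sets $A$, and over $u,v$ in a $1/4$-net of the sphere with at most $9^k$ points. Choose $\hat M_A$ to minimize the largest discrepancy between $u'\hat M_Av$ and these medians. An operator norm is at most twice the maximum of the bilinear form's absolute value on the net. So $\|\hat M_A-M_A\|_2\le C\rho_n$.

By (6.6), every slice is now estimated within $C\rho_n$. Let $\hat G_d(a,b)$ be a tensor minimizing the largest operator norm distance between its slices and these estimates. The triangle inequality completes the proof. $\square$

**Lemma 6.5.** *The assertions on uniform non-Gaussianity in Examples 3.1 and 3.2 hold.*

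*Proof.* We use the theorem of [Marcinkiewicz, 1939]: a law on $\mathbb R$ whose characteristic function is the exponential of a polynomial is Gaussian, possibly degenerate.

*Example 3.1.* A Gaussian factor makes the left side of (3.2) vanish. Conversely, suppose that for some $d_0$ no $d_1$ and $\gamma$ work. The left side of (3.2) is a seminorm in $u$, and its kernels decrease with $d_1$. Hence some $u\ne0$ lies in all of them.

Let $\Phi(\lambda)=Ee^{\lambda'\varepsilon_0}$. Then $\mu=\partial_u\log\Phi$ is a polynomial near zero, and so is $v=\partial_u\mu$. Under the law tilted by a small real $\lambda$, the variable $u'\varepsilon_0$ has a polynomial cumulant generating function and is therefore Gaussian. By analytic continuation,

$$\Phi(\lambda+su)=\Phi(\lambda)\exp\big(s\mu(\lambda)+s^2v(\lambda)/2\big)$$

for all complex $s$ and all complex $\lambda$ with small real part.

Apply $|\Phi(\lambda+su)|\le\Phi(\operatorname{Re}(\lambda+su))$ at points where $\Phi(\lambda)\ne0$. Such points are dense, also among imaginary $\lambda$. For imaginary $\lambda$, letting $|s|\to\infty$ in a suitable direction gives $|v(\lambda)|\le v(0)$. So $v$ is constant. Letting $s\to\pm\infty$ along the reals then gives $\operatorname{Re}\mu(\lambda)=\mu(\operatorname{Re}\lambda)$. Expanding to second order in $\operatorname{Im}\lambda$ shows that the Hessian of $\mu$ vanishes.

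Thus $\mu(\lambda)=\lambda'\Sigma u$, and the displayed identity exhibits a Gaussian factor. The assertion on independent blocks follows by using the block that contains the largest $|u_i|$.

*Example 3.2.* Write $\kappa_d$ for the univariate cumulant. Each law in $\mathcal Q$ has a nonzero cumulant of order at least $d_0$, and cumulants are continuous on $\mathcal Q$. By compactness, for some $d_1$ and $c>0$,

$$\max_{d_0\le d\le d_1}|\kappa_d(\zeta_l)|\ge c\quad\text{for all }l. \tag{6.7}$$

By (3.3), the cumulant of order $d$ satisfies

$$\operatorname{cum}(u'\varepsilon_0,\zeta_l,\dots,\zeta_l)=(u'\Lambda S)_l\,\kappa_d(\zeta_l).$$

Its absolute value is at most $\|\Lambda^{-1}\|_{\rm row}^{d-1}$ times the left side of (3.2). Also $\max_i|u_i|\le C\max_l|(u'\Lambda S)_l|$, since $(\Lambda S)^{-1}$ has bounded column sums. This proves (3.2). $\square$

### 6.1 Proof of Theorem 4.1

If $\log(pn)>cn$, use zero inputs. The bound is then trivial, since $\|\hat\psi_j-\psi_j\|_\infty\le2r_0$.

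Otherwise use the inputs of Lemma 6.4(i). By (3.1), $\kappa\le C$. So (6.4) gives $\Delta\le C\sqrt{n^{-1}\log(pn)}$. Applying (3.2) to each row of $\hat\psi_j-\psi_j$, we obtain $\gamma\|\hat\psi_j-\psi_j\|_\infty\le\Delta$ for all $j$. $\square$

### 6.2 Proof of Theorem 4.2

If $\rho_n>c$, take $\check\psi_j=0$. Otherwise choose $d_1$ as in (6.7) and $k$ as in Lemma 6.4(ii). Run the algorithm on the inputs of that lemma, with the norms $|\cdot|_k$ and $\|\cdot\|_\circ$.

The tensor $K_d$ is $\Lambda^{\otimes d}$ applied to a bounded diagonal tensor. A slice of a diagonal tensor has at most one nonzero entry in each row and column. Hence $\kappa\le C$, and (6.4) gives $\Delta\le C\rho_n$.

Let $M=\hat\psi_j-\psi_j$ and $E_d=\operatorname{diag}(\kappa_d(\zeta_{0,l}))_l$. Apply $\Lambda^{-1}$ to positions $2,\dots,d$ of $M^{(1)}K_d$. The resulting tensor has the entry $(M\Lambda E_d)_{il}$ at $(i,l,\dots,l)$. Therefore $|M\Lambda E_d|_k\le C\Delta$. Since

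$$M=\sum_d(M\Lambda E_d)\,E_d\Big(\sum_{d'}E_{d'}^2\Big)^{-1}\Lambda^{-1},$$

(6.7) and compatibility give $|M|_k\le C\rho_n$.

Partition the indices into consecutive groups of size $k$, the last possibly shorter. Let $\check\psi_j$ keep the three central block diagonals of $\hat\psi_j$. The corresponding part of $M$ has operator norm at most $3|M|_k$. The discarded entries of $\psi_j$ have $|i-l|>k$, so they form a matrix whose absolute row and column sums are at most $C_0k^{-\alpha}$. Thus

$$\|\check\psi_j-\psi_j\|_2\le3|M|_k+C_0k^{-\alpha}\le C\rho_n.\qquad\square$$

### 6.3 Proof of Theorem 4.3

Let $P_M$ be the law of the sample when $\psi_1=M$. The logistic log-density has a bounded second derivative. So a shift by $a$ costs at most $Ca^2$ in Kullback–Leibler divergence. The variables $\varepsilon_0,X_1,\dots,X_{t-1}$ determine $\varepsilon_{t-1}$. Adjoining $\varepsilon_0$ to the data and using the chain rule,

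$$\operatorname{KL}(P_M,P_0)\le CnE\|M\varepsilon_0\|_2^2=Cn\operatorname{tr}(M'M).$$

By Fano's inequality (see [Tsybakov, 2009]), a test among $N$ such hypotheses has worst case error probability at least

$$1-\frac{\max_M\operatorname{KL}(P_M,P_0)+\log2}{\log N}.$$

First take the $p$ matrices $\delta e_ie_i'$, with $\delta=c\min(1,\sqrt{n^{-1}\log p})$. They lie in the class for small $c$ and are $\delta$-separated in both norms. This proves the first bound, and the same bound in operator norm.

Next let $k=\lceil n^{1/(2\alpha+1)}\rceil$ and $\delta=ck^{-\alpha}$. By the Varshamov–Gilbert lemma, there are at least $2^{k/8}$ vectors $w\in\{-1,1\}^k$ at mutual Hamming distance at least $k/8$. Let $M_w$ have $\delta k^{-1}w\mathbf 1'$ as its upper left corner, and zeros elsewhere. Then $\|M_w\|_\circ\le2\delta$ and $M_w\in\mathcal L(C_0,\alpha)$ for small $c$. These matrices are $\delta/2$-separated in operator norm, and

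$$\operatorname{KL}(P_{M_w},P_0)\le Cn\delta^2\le Cc^2k.$$

Fano's inequality gives the term $n^{-\alpha/(2\alpha+1)}$. $\square$

### 6.4 Proof of Theorem 4.4

Use Example 5.1. The second process has the law of the first plus $g_te_1$, where the $g_t$ are i.i.d. $N(0,\sigma_1^2-1)$ and independent of the first process.

Given $\varepsilon_0$, the sample from the first process is an affine bijective image of $(\varepsilon_1,\dots,\varepsilon_n)$. Adding $g_te_1$ to $X_t$ alone is the same as adding $(-2)^jg_te_{1+j}$ to $\varepsilon_{t+j}$ for $0\le j\le n-t$. By convexity of the divergence and (5.1),

$$\operatorname{KL}(\tilde P,P)\le\frac{\sigma_1^2-1}2\sum_{t=1}^n\sum_{j=0}^{n-t}4^j\le\frac{4^{n+2-p}}6\le\frac16.$$

By Pinsker's inequality, the total variation distance is less than $1/3$. The events $\|\hat\psi-\psi_1\|_\infty<3/8$ and $\|\hat\psi-\tilde\psi_1\|_\infty<3/8$ are disjoint. Hence the two error probabilities sum to at least $2/3$. $\square$

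### 6.5 Proof of Theorem 4.5

(i) The proof of Lemma 6.2 also applies with $J=\infty$, and its last term is then absent. Use the exact cumulants of $\tilde X$ as input, and start from the state $(\tilde\psi,\tilde K)$. By Lemma 6.1 for $\tilde X$, the choice $P=\tilde\pi$ is a minimizer in step 2 and gives $\hat C_{d,j}=\tilde\psi_j^{(2)}\tilde K_d$. Then $\tilde\psi_j$ is a minimizer in step 4. So the round can return the same state, and

$$\Delta\le\Delta/2+C_\star r_0^{d_1}\delta_{d_1}.$$

Since $\Delta$ is finite, (3.2) gives the claim.

(ii) Use Example 5.2. By induction, all entries of the $a_v$ are at most $dz$. Also $|a_v(w)|\le dz(2Q)^{2-j}$ when $w$ is the $j$-th ancestor of $v$. A node is the $j$-th ancestor of at most $Q^j$ nodes. So in both models

$$\|\psi_j\|_{\rm row}\le4dzQ^2\,2^{-j}.$$

Since $|\mu_v|\le1$, the intensities lie in $[1,3]$. The two matrices $\psi_1$ differ only in the entry $(*,o)$, and there by $1$.

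Let $|v|$ denote depth, with $|*|=-1$. Then

$$X_{t-|w|,w}=\sum_va_v(w)\varepsilon_{t-|v|,v},$$

and these realigned vectors are i.i.d. in $t$. All cumulants of order at least two of a centred Poisson variable equal its intensity $\lambda_v$. Hence a joint cumulant of order between $2$ and $d$ either vanishes in both models, or equals $\sum_v\lambda_vf(a_v)$ for a monomial $f$ of that degree. The difference between the two models is

$$f(e_o+e_*)-f(e_o)+\sum_{v\ne o,*}\mu_vf(a_v). \tag{6.8}$$

By (5.2),

$$f(e_o+e_*)-f(e_o)=-\sum_{u\text{ child of }o}\mu_uf(b_u),$$

and, for each node $v\ne o,*$ that is not a leaf,

$$\mu_v\big(f(a_v)-f(b_v)\big)=-\sum_{u\text{ child of }v}\mu_uf(b_u).$$

Therefore (6.8) telescopes to $\sum_{u\text{ leaf}}\mu_u(f(a_u)-f(b_u))$. Finally,

$$\sum_{u\text{ leaf}}|\mu_u|=\Big(\sum|\omega|\Big)^h\le Q^{-\nu h},$$

so $\delta_d\le2(dz)^dQ^{-\nu h}\le Cp^{-\nu}$. $\square$
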